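# THE STABILITY OF SIGN-SIGN LMS WITH MARKOV MODULATED INPUTS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that no finite test can classify the inputs for which the sign-sign LMS algorithm is stable. The inputs considered come from a finite Markov chain, each state of which emits a sample uniformly distributed on an interval. For every sufficiently large power of two $n$, there is a fixed list of intervals for which stability of the $n$-tap algorithm cannot be decided from the rational transition probabilities. The same is true of the averaged equation. The result holds for every stepsize, without measurement noise or with independent, identically distributed noise having finite moments. The main step is to show that, with enough taps, the averaged equation can reproduce any rational polynomial flow that points inward outside a ball, together with any rational polynomial growth rate.

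## 1. INTRODUCTION

Let $x_k$ be a scalar input and $X_k=(x_k,\dots,x_{k-n+1})'$ its regressor. The parameter error of the sign-sign algorithm obeys

$$\theta_{k+1}=\theta_k-\mu\,\mathrm{sgn}(X_k)\,\mathrm{sgn}(X_k'\theta_k+v_k), \tag{1.1}$$

where $\mu>0$ is the stepsize and $v_k$ is measurement noise. For a stationary input, the averaged differential equation is

$$\dot\theta^a=-f(\theta^a),\qquad f(\theta)=E\{\mathrm{sgn}(X_0)\,\mathrm{sgn}(X_0'\theta)\}. \tag{1.2}$$

The other members of the LMS family have simple excitation tests. The averaged LMS and signed error equations are stable when $E[X_0X_0']$ is positive definite. The signed regressor equation is governed by the eigenvalues of $E[\mathrm{sgn}(X_0)X_0']$ [2].

Anderson, Mareels, Sethares and Johnson [1] developed averaging for the sign-sign algorithm. They proved convergence of the averaged equation for zero mean Gaussian inputs, and observed divergence in simulations with an input modulated by a two-state Markov chain. They left open the classification of all suitable and unsuitable inputs.

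Several parts of such a classification are known. There are divergent periodic inputs [3], convergence results for white inputs [4] and correlated Gaussian inputs [5], and a local eigenvalue test in the presence of noise [6]. Dasgupta, Johnson and Baksho [7] give a deterministic excitation condition that guarantees convergence, give conditions for divergence, and discuss their verification by a finite computation. Counterexamples are also known for the same update under the name signSGD [8].

This paper proves that no computable criterion completes the classification. We use Markov modulated inputs like the one simulated in [1], with more states and with uniform in place of Gaussian emissions. The filter length, which is very large, and the emission intervals are fixed. From any program we compute a transition matrix with the following properties.

* If the program halts, (1.2) reaches the origin from every initial condition, and the noiseless algorithm has mean error of order $\mu$ in the long run.
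* If it does not halt, (1.2) diverges from an open cone. From any point of this cone the noiseless algorithm diverges with probability tending to one as $\mu\to0$.

The full statement, which includes noise, is the Theorem of Section 5.

Stability is known to be undecidable for saturated linear systems [9] and constrained random walks [10]. The closest argument is that of Baeumer and Kresin [11] for Hawkes processes, in a dimension that grows with the program. They too let the amplitude grow fast enough to protect a computation from noise, and steer into the escaping region from an arbitrary state. A recent undecidability proof for homogeneous polynomial vector fields is reported in [12], so we claim no priority for undecidability of polynomial flows as such. We need a version with an open set of growing solutions, and prove it here. The strategy of embedding general flows in a special family of equations appears, for example, in [13].

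The difficulty particular to (1.2) is that one can choose only a scalar input. Each regressor fixes both a switching hyperplane and the direction of the update, and the delay line forces all its shifts to occur as well.

Section 2 gives an averaging estimate at large amplitude and shows that stability of (1.2) implies stability of (1.1). Section 3 realizes polynomial flows inside (1.2). Section 4 constructs a polynomial flow whose growth rate detects halting. Section 5 combines these results.

## 2. AVERAGING AT LARGE AMPLITUDE

Norms are Euclidean, initial conditions are deterministic, and $c,C$ are positive constants that may change from line to line. The value of $\mathrm{sgn}\,0$ may be $-1$, $0$ or $1$.

**Assumption 1:** There is a stationary, irreducible, aperiodic Markov chain with finitely many states, each carrying a bounded interval of positive length. Given the chain, the $x_k$ are independent, and $x_k$ is uniform on the interval of the state at time $k$.

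**Assumption 2:** The $v_k$ are i.i.d., independent of the input, and have finite moments of all orders. The case $v_k=0$ is allowed.

Such an input is exponentially mixing, and $X_0$ has a bounded density with bounded support. Hence, for $\theta\ne0$,

$$\Pr(|X_0'\theta|\le b)\le \frac{Cb}{\|\theta\|},\qquad \|f(\theta)-f(\tilde\theta)\|\le \frac{C\|\theta-\tilde\theta\|}{\|\theta\|}. \tag{2.1}$$

The Lipschitz and directional density assumptions of [1] therefore hold. Solutions of (1.2) are unique until they reach the origin, where we stop them.

We call (1.2) *stable* if every solution reaches the origin in finite time. We call (1.1) *stable* if $\sup_kE\|\theta_k\|<\infty$ for every $\theta_0$.

Dividing $\theta_k$ and $v_k$ by $\mu$ reduces (1.1) to the case $\mu=1$. We use this normalization in Lemma 1, Proposition 1 and all proofs.

**Lemma 1:** Under Assumptions 1 and 2, for each $\varepsilon>0$ there is a stationary sequence $Z_k\ge1$, with all moments finite, such that

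$$|v_i|\le Z_k(1+|i-k|)^\varepsilon, \tag{2.2}$$

$$\Big|\sum_{j=i}^{i+l-1}1_{\{X_j\in S\}}-l\Pr(X_0\in S)\Big|\le Z_k(1+|i-k|)^\varepsilon\, l^{3/4}. \tag{2.3}$$

These hold for all integers $i,k$, all $l\ge1$, and every intersection $S$ of an orthant with a half-space.

**Proof:** Fix $S$. The conditional expectations of the centered indicators given the past decay exponentially, uniformly in $S$. The centered sum is therefore a martingale with bounded increments plus a bounded remainder. By Burkholder's inequality its $2p$-th moment is at most $C_pl^p$.

On the support of $X_0$, every half-space lies between two members of a grid of $O(l^n)$ half-spaces whose probabilities differ by $O(1/l)$. So the supremum over $S$ of the left side of (2.3), divided by $l^{3/4}$, has $2p$-th moment at most $C_pl^{n-p/2}$.

Let $Z_k\ge1$ be the least number satisfying (2.2) and (2.3). Bound the supremum over $i,l$ that defines $Z_k^{2p}$ by a sum. Its expectation is finite for all large $p$. ∎

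**Proposition 1:** Under Assumptions 1 and 2, fix $\varepsilon,T,b>0$. Suppose that $\|\theta_i\|=R\ge1$, and that the solution of (1.2) with $\theta^a(0)=\theta_i$ has norm at least $bR$ on $[0,t_0]$, where $t_0\le TR$. Then, for every $k$,

$$\|\theta_{i+\lceil t\rceil}-\theta^a(t)\|\le CZ_k(|i-k|+R)^\varepsilon R^{7/8},\qquad 0\le t\le t_0. \tag{2.4}$$

The constant depends only on $\varepsilon,T,b$ and the input law.

**Proof:** Put $Y=Z_k(|i-k|+R)^\varepsilon$. Both trajectories have speed at most $\sqrt n$. Thus (2.4) is trivial unless $YR^{-1/8}$ is smaller than a constant of our choice.

Use blocks of length $l=\lceil\sqrt R\rceil$. Consider a block starting at $j$, with $\|\theta_j\|\ge bR/2$. A regressor $X$ in this block produces the error sign $\mathrm{sgn}(X'\theta_j)$ unless $|X'\theta_j|\le C(l+Y)$. By (2.1) and (2.3),

$$\|\theta_{j+l}-\theta_j+lf(\theta_j)\|\le C\big(Yl^{3/4}+l(l+Y)/R\big)\le ClYR^{-1/8}.$$

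The averaged solution satisfies the same recursion with error $O(l^2/R)$. The relevant Lipschitz constant of $f$ is $C/R$. The discrete Gronwall inequality gives (2.4) as long as the two trajectories are within $bR/2$ of each other. Since $YR^{-1/8}$ is small, they remain so. ∎

**Proposition 2:** Under Assumptions 1 and 2, suppose that $\inf_t\|\theta^a(t)\|=0$ for every solution of (1.2). Then (1.2) is stable, and

$$\limsup_{k\to\infty}E\|\theta_k\|^p<\infty$$

for all $p\ge1$, $\mu>0$ and $\theta_0$. Without noise this limit is at most $C_p\mu^p$, where $C_p$ is independent of $\mu$ and $\theta_0$.

**Proof:** Continuous dependence, compactness of the unit sphere and homogeneity give a $T$ such that every solution starting at norm $R$ reaches norm $R/2$ within time $TR$. Summing these times proves stability of (1.2).

Take $\varepsilon=1/32$, fix $k$, and let $l\le k$. Put $A=C_1Z_k^{16}\sqrt l$, with $C_1$ large. If $k-l\le i\le k$ and $R=\|\theta_i\|\ge A$, the right side of (2.4) is at most $R/4$. The algorithm then reaches norm at most $3R/4$ within $(T+1)R$ steps.

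Put $c_1=1/(12(T+1))$ and suppose that $\|\theta_{k-l}\|\le c_1l$. The norm falls below $A$ within $l/3$ steps. Each later excursion above $A$ that starts before time $k$ lasts $O(A)$ steps, and so has height $O(A)$. Consequently

$$\|\theta_{k-\lceil l/2\rceil}\|\le CA\le c_1\lceil l/2\rceil\qquad\text{if } l\ge C_2Z_k^{32}.$$

For $k\ge\|\theta_0\|/c_1$, start with $l=k$ and halve until $l<C_2Z_k^{32}$. Since the updates are bounded, $\|\theta_k\|\le CZ_k^{32}$. Lemma 1 and rescaling finish the proof. ∎

## 3. POLYNOMIAL FLOWS INSIDE THE AVERAGED EQUATION

Not every vector field can be an averaged update. For example, $f_i$ is always nondecreasing in $\theta_i$. We show that this obstruction disappears on an attracting subspace.

Let $D\ge2$ be a power of two, $n=4D$ and $d=D-1$. Divide the taps into $D$ classes of four according to their index modulo $D$. Let $W$ be the space of vectors that are constant on each class, and let $\mathbf 1$ be the vector of ones.

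Form the $n\times d$ matrix $J$ by repeating four times the nonconstant columns of the Sylvester-Hadamard matrix of order $D$. Its columns span $W\cap\mathbf 1^\perp$, and $J'J=nI$. Given $\kappa>0$, every $\theta$ with mean $r=\mathbf 1'\theta/n\ne0$ has a unique representation

$$\theta=r(\mathbf 1+\kappa J\xi+y),\qquad \xi\in\mathbb R^d,\quad y\in W^\perp. \tag{3.1}$$

**Proposition 3:** For each such $n$ there is a finite list of intervals with rational endpoints that has the following property. Let $P:\mathbb R^d\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R$ be polynomials of degree less than $n$ with rational coefficients. Let $\rho,\gamma>0$ be rational, and suppose that

$$\xi'P(\xi)<0\quad\text{for }\|\xi\|\ge\rho. \tag{3.2}$$

From these data one can compute $\kappa$ and a rational transition matrix on the list, satisfying Assumption 1, such that for some $\varepsilon_2>0$ the cone $\mathcal K=\{r\ne0,\ \|\xi\|\le2\rho,\ \|y\|\le\varepsilon_2\}$ has two properties.

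(i) Every solution of (1.2) reaches the origin or enters $\mathcal K$. It can leave $\mathcal K$ only at the origin.

(ii) In $\mathcal K$ there is a time variable $\sigma$, with $c/|r|\le d\sigma/dt\le C/|r|$, for which

$$\frac{d\xi}{d\sigma}=P(\xi)+O(\|y\|),\qquad \frac{d\log|r|}{d\sigma}=g(\xi)+O(\|y\|),\qquad \frac{d\|y\|}{d\sigma}\le-\gamma\|y\|. \tag{3.3}$$

**Remark:** The realization is exact on $y=0$. For example, a translate of the Lorenz system satisfies (3.2). With 16 taps, the direction of the averaged error can therefore follow the Lorenz flow while its size grows or shrinks, as we please.

**Proof:** Write $\zeta=\theta-r\mathbf 1$ and $\Pi(\theta)=\prod_i\theta_i$.

*Step 1: Cubes produce polynomials.* Write $p\in\mathbb R^D$ for the class values of a vector in $W$. Powers of linear forms span the homogeneous polynomials. We can therefore fix a finite set of vectors $\alpha\in\mathbb Q^D$, each with coordinate sum $1/2$, such that the $(\alpha'p)^n$ span all forms of degree $n$.

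Call $s\in\{\pm1\}^n$ *mixed* if both signs occur in every class. The mixed vectors span $\mathbb R^n$, and $-s$ is mixed whenever $s$ is. For each mixed $s$ and each $\alpha$, choose $a\in\mathbb Q^n$ with class sums $\alpha$, with $a_i<0$ where $s_i=1$, and with $a_i>1$ where $s_i=-1$. This is possible because $s$ is mixed. The cube

$$B(s,\alpha)=-a+[0,1]^n$$

lies in the open orthant of sign $s$.

Since $a'\mathbf 1=1/2$, there is an $\varepsilon_0>0$, depending only on $n$, such that on

$$\mathcal O=\{r>0,\ \|\zeta\|\le\varepsilon_0r\}$$

we have $r/2\le\theta_i\le3r/2$ and $0<a'\theta<\min_i\theta_i$ for all the chosen $a$. For $\theta\in\mathcal O$, the half-space $X'\theta<0$ cuts a corner simplex from $B(s,\alpha)$. Thus, if $X$ is uniform on $B(s,\alpha)$ or on its negative,

$$E\{\mathrm{sgn}(X)\,\mathrm{sgn}(X'\theta)\}=s\,\frac{n!\,\Pi(\theta)-2(a'\theta)^n}{n!\,\Pi(\theta)}. \tag{3.4}$$

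On $W$ we have $a'\theta=\alpha'p$, so the numerator does not depend on $s$. These numerators span all forms of degree $n$ in $p$. Indeed, their differences span the forms that vanish at $p=(1,\dots,1)$, and the numerators themselves do not vanish there.

It follows that any $\mathbb R^n$-valued form of degree $n$ on $W$, divided by $\Pi$, is a linear combination of the fields (3.4). The terms for $s$ and $-s$ cancel on $W$, so adding one constant to all the coefficients makes them positive without changing the sum there.

By the degree assumption, $r^n[g(\xi)(\mathbf 1+\kappa J\xi)+\kappa JP(\xi)]$ is such a form. For any rational $\kappa>0$, linear algebra therefore gives positive rational weights $w(s,\alpha)$ such that the weighted sum $f_1$ of the left sides of (3.4) satisfies

$$-\frac{\Pi(\theta)}{r^n}f_1(\theta)=g(\xi)(\mathbf 1+\kappa J\xi)+\kappa JP(\xi)\qquad\text{on }W\cap\mathcal O. \tag{3.5}$$

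*Step 2: Two restoring fields.* Let $0<h<1/2$ be rational and let $U$ be uniform on $[-h/4,h/4]^n$. With $u$ ranging over $\{\pm1\}^n$, define

$$f_2(\theta)=\sum_{u\perp\mathbf 1}\ \sum_\pm u\,E\,\mathrm{sgn}\big((u\pm h\mathbf 1+U)'\theta\big),\qquad f_3(\theta)=\sum_{u\perp W}u\,E\,\mathrm{sgn}\big((u+U)'\theta\big).$$

Every regressor appearing here has sign vector $u$. By symmetry of the perturbations, the total coefficient of $u$ in either sum is zero or has the sign of $u'\theta=u'\zeta$. Hence

$$\mathbf 1'f_2=\mathbf 1'f_3=0,\qquad \zeta'f_2\ge0,\qquad \zeta'f_3\ge0. \tag{3.6}$$

The vectors $u\perp\mathbf 1$ span $\mathbf 1^\perp$, so $\max_u|u'\zeta|\ge c\|\zeta\|$. Fix $h$, depending only on $n$, so small that this maximum exceeds $hn|r|+h\|\theta\|_1/4$ whenever $\theta\ne0$ and $\|\zeta\|\ge\varepsilon_0|r|$. Then

$$\zeta'f_2(\theta)\ge c\|\zeta\|\qquad\text{if }\|\zeta\|\ge\varepsilon_0|r|. \tag{3.7}$$

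Near the line through $\mathbf 1$, the terms $\pm hnr$ determine the signs and the two contributions of each $u$ cancel. So $f_2=0$ for $\|\zeta\|\le\varepsilon_1|r|$, with some $0<\varepsilon_1<\varepsilon_0$. Choose $\kappa$ with $2\rho\kappa\sqrt n\le\varepsilon_1/2$. Note also that $f_2$ commutes with permutations of the taps, and hence maps $W$ into $W$.

The field $f_3$ takes values in $W^\perp$, which is spanned by the sign vectors it contains. The variable $U'\theta$ is symmetric and unimodal, so $\Pr(|U'\theta|\le b)\ge\min(1,b/\|\theta\|_1)$. Therefore

$$y'f_3(\theta)\ge c\|y\|^2\qquad\text{on }\mathcal O. \tag{3.8}$$

*Step 3: The scalar input.* The input is a stationary concatenation of independent blocks. Every block starts with a *separator*, a sample uniform on $[A,A+1]$. Here $A$ is an integer exceeding $3n$ times the largest magnitude of any other sample. The rest of the block is chosen from the following list, with probability proportional to its weight.

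1. There are $n$ samples forming a regressor uniform on $B(s,\alpha)$ or on $-B(s,\alpha)$. Each choice has weight $w(s,\alpha)/2$.
2. There is a geometric number $N\ge1$ of periods of a pattern $u\pm h\mathbf 1$ with $u\perp\mathbf 1$. Each sample is perturbed independently and uniformly in $[-h/4,h/4]$. Each pattern has weight 1, and $1+n(EN-1)=M_1$.
3. The same is done with a pattern $u\perp W$, and with $M_2$ in place of $M_1$.
4. There are two samples uniform on $[-2,-1]$. The weight is the sum of all the preceding weights.

The integers $M_1,M_2>1$ are chosen below.

Take as the Markov state the kind of block and the position within it, counted within the current period for types 2 and 3. The intervals depend only on $n$. The chain is irreducible. It has cycles of lengths $n+1$ and $2n+1$, so it is aperiodic.

A regressor containing no separator lies within one block. A block with $N$ periods contains $1+n(N-1)$ such regressors, and both families of patterns are invariant under cyclic shifts. Counting regressors by blocks gives

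$$\ell f=f_0+f_1+M_1f_2+M_2f_3. \tag{3.9}$$

Here $\ell$ is the weighted sum of the mean block lengths, and $f_0$ collects the regressors that contain a separator. Each separator belongs to $n$ regressors, so $f_0$ is bounded independently of $M_1,M_2$.

We claim that

$$f_0=0\quad\text{on }\mathcal O. \tag{3.10}$$

Apart from their separators, the blocks of types 1 to 3 are symmetric under negation. Their mean sum of signs is thus $+1$, while a block of type 4 has sum of signs $-1$. By the choice of weights, $E\,\mathrm{sgn}\,x_0=0$, and stationarity gives $E\,\mathrm{sgn}X_0=0$.

The regressors without a separator have a symmetric law, so they contribute zero to $E\,\mathrm{sgn}X_0$. Hence those with a separator also contribute zero. For all of the latter, $X'\theta>0$ on $\mathcal O$ by the choice of $A$. This proves (3.10).

*Step 4: The dynamics.* Absorb $\ell$ into the time scale. By (3.6), $|\dot r|$ is bounded independently of $M_1,M_2$. By (3.6) and (3.7), a large $M_1$ makes $\|\zeta\|-\varepsilon_0|r|$ decrease at rate at least 1 wherever it is nonnegative. Every solution thus reaches the origin or enters $\pm\mathcal O$, which it can leave only at the origin. Since $f$ is odd, it suffices to consider $\mathcal O$.

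Put $d\sigma/dt=r^{n-1}/\Pi(\theta)$ and $\bar\theta=r(\mathbf 1+\kappa J\xi)$. The vectors $f_1(\theta)$ and $f_2(\theta)$ differ by $O(\|y\|)$ from $f_1(\bar\theta)$ and $f_2(\bar\theta)$, which lie in $W$. From (3.5), (3.9) and (3.10),

$$\frac{d\log r}{d\sigma}=g(\xi)+O(\|y\|),\qquad \frac{dy}{d\sigma}=-M_2\frac{\Pi}{r^n}f_3(\theta)+O(\|y\|),$$

$$\frac{d\xi}{d\sigma}=P(\xi)-\frac{M_1\Pi}{\kappa n r^n}J'f_2(\bar\theta)+O(\|y\|).$$

The implied constants do not depend on $M_2$. By (3.8), a large $M_2$ gives $d\|y\|/d\sigma\le-\gamma\|y\|$.

By (3.6), the $f_2$ term cannot increase $\|\xi\|$. Since $\xi$ is bounded on $\mathcal O$, condition (3.2) gives an $\varepsilon_2\le\varepsilon_1/2$ such that $\|\xi\|$ decreases at a uniform rate when $\|\xi\|\ge2\rho$ and $\|y\|\le\varepsilon_2$. If a solution never reaches the origin, then $\sigma\to\infty$, because $r$ grows at most linearly in $t$. This proves (i). Since $f_2=0$ on $\mathcal K$, it also proves (ii).

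Finally, it suffices to take $M_1\ge C_n(1+\sum w)$ and $M_2\ge C_n(M_1+\gamma)$, where $C_n$ depends only on $n$. The transition matrix is therefore computable. ∎

## 4. A POLYNOMIAL FLOW WHOSE GROWTH DETECTS HALTING

Let $\mathcal H\subset\mathbb N$ be the set of indices of halting programs. It is recursively enumerable and its complement is not. Some counter machine halts on input $m$ exactly when $m\in\mathcal H$ [14]. All polynomials and trigonometric polynomials below have rational coefficients.

**Proposition 4:** There are integers $d_0,k_0,\rho$ with the following property. For $d\ge d_0$ and $m\in\mathbb N$, one can compute a polynomial field $P$ on $\mathbb R^d$ satisfying (3.2) and a polynomial $g_0$, both of degree at most $k_0$, such that the solutions of $\dot\xi=P(\xi)$ behave as follows.

(i) If $m\in\mathcal H$, then $\int_0^tg_0(\xi)\to-\infty$ along every solution.

(ii) If $m\notin\mathcal H$, there are a constant $C$ and a nonempty open set $\mathcal U\subset\{\|\xi\|<\rho\}$ such that $\int_0^tg_0(\xi)\ge t-C$ for all $t\ge0$ and all $\xi(0)\in\mathcal U$.

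We first simulate the machine from an open set of initial conditions. The alternation of reading and writing phases is due to Branicky [15]. See [16] for robust simulation by analytic equations.

**Lemma 2:** There exist a torus, a nonempty open subset $U_0$ of it, a number $h_0>0$, and a trigonometric polynomial $H\le1$ with $H\ge h_0$ on $U_0$, for which the following holds. From $m$ one can compute a trigonometric polynomial field $V$, of degree bounded independently of $m$. On every forward orbit of $V$ from $U_0$, the function $H$ takes a negative value if $m\in\mathcal H$, and remains at least $h_0$ otherwise.

**Proof:** Fix a machine whose counters start at zero and which, besides zero tests, may test whether its first counter equals $m$. It raises that counter to $m$ and then runs the machine that accepts $\mathcal H$. Number its instructions $1,\dots,N$, starting with 1, and give the halting state the label $-1$.

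Represent counter $j$ by an angle $\phi_j$ and a real variable $\lambda_j$. Both will be near $2\pi$ times its value, when $\phi_j$ is lifted to the real line. Compute a rational $\alpha$ within $1/2$ of $2\pi m$, and put

$$\nu_j=\frac1{1+\lambda_j^2}\quad(j\ge1),\qquad \nu_0=\frac1{1+(\lambda_1-\alpha)^2}.$$

If every $\lambda_j$ is accurate to within $1/2$, each of these numbers is at least $1/2$ when the corresponding test is true, and at most $1/4$ when it is false.

Let a real variable $q$ hold the instruction label. Choose a bounded continuous function $F(q,\nu)$ that equals the next label followed by the counter increments, whenever $q$ is within $1/4$ of one of $1,\dots,N$ and no $\nu_j$ lies in $(1/4,1/2)$. Let $b_1,b_2,b_3$ be nonnegative continuous functions on the circle, each of integral 1, supported on successive disjoint arcs of $(1,2\pi-1)$. With a real vector $p=(p_0,p_1,\dots)$, consider

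$$\dot\phi_0=1,\qquad \dot p=Kb_1(\phi_0)\big(F(q,\nu)-p\big),\qquad \dot q=Kb_2(\phi_0)(p_0-q),$$

$$\dot\phi_j=\dot\lambda_j=2\pi b_2(\phi_0)p_j-Kb_3(\phi_0)\sin\phi_j\qquad(j\ge1). \tag{4.1}$$

Allow an error of size at most $\epsilon$ in each right side except the first, using the same error for $\phi_j$ and $\lambda_j$. Let $U_0$ be the set where every coordinate is less than $1/10$ away from its value at $q=1$, $p=0$, $\phi=0$, $\lambda=0$. Each difference $\lambda_j-\phi_j$ is then exactly constant, and at most $1/5$ in magnitude.

Suppose that at the start of a clock period, $q$ and the lifted $\phi_j$ are accurate to within $1/10$, and $\|p\|_\infty\le N+1$. On the first arc, $F$ has the correct constant value, and $p$ approaches it to within $O(e^{-K}+\epsilon)$. On the second arc, $q$ moves to the next label and each $\phi_j$ advances by $2\pi$ times its increment, with errors of the same order. On the third arc, the error in $\phi_j$ is reduced to $O(e^{-K/2}+\epsilon)$.

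For large $K$ and small $\epsilon$, both independent of $m$, the hypothesis is thus reproduced. Hence $q$ becomes negative if the machine halts, and stays in $[1/2,N+1]$ otherwise.

During the simulation $|q|,\|p\|_\infty\le N+2$ and $0\le\nu_j\le1$. On this compact set, approximate the right sides of (4.1), once and for all, to within $\epsilon$ by polynomials in $\cos\phi_j$, $\sin\phi_j$, $q$, $p$ and $\nu$.

Multiply the resulting field by

$$\big(1+(\lambda_1-\alpha)^2\big)^{N_1}\prod_u(1+u^2)^{-N_2},$$

where $u$ runs over the real variables. This bounded positive factor only changes the speed along orbits. Substitute $u=\tan(\psi_u/2)$. For fixed $N_2\gg N_1\gg1$, the field becomes a trigonometric polynomial field $V$ of degree bounded independently of $m$. Take $H=\sin\psi_q=2q/(1+q^2)$. ∎

Proposition 4(i) concerns all initial conditions, including those that encode nothing. We deal with these by allowing growth only near the start of the computation. The machine must then return there often, while also running for arbitrarily long times. We arrange this by driving it forwards and backwards with a slowed irrational flow, of the kind studied in [17].

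On the five-dimensional torus of points $w=(z_1,z_2,z_3,\beta,\eta)$, let $S$ be the field

$$\frac{dz}{d\tau}=(1,\cos\beta,\cos^2\beta),\qquad \frac{d\beta}{d\tau}=2\cos^3\beta-1,\qquad \frac{d\eta}{d\tau}=1+\cos\eta.$$

Put $a=2^{-1/3}$, $\beta_0=\arccos a$, and

$$\Delta(w)=\sum_{j=1}^3(1-\cos z_j)+(1+\cos\eta)\in[0,8].$$

**Lemma 3:** If $|\beta(0)-\beta_0|<1/2$, then $\liminf_{\tau\to\infty}\Delta=0$. If also $|\eta(0)|\le1$, then $\int_0^\tau\Delta^{-1}\le C(1+\tau)$, uniformly in the initial condition.

**Proof:** We have $\beta\to\beta_0$ exponentially and $\eta\to\pi$. Hence

$$z(\tau)=\bar z(\tau)+O(e^{-c\tau}),\qquad \bar z(\tau)=z_*+\tau(1,a,a^2),$$

for some $z_*$. The orbit $\bar z$ is dense by Kronecker's theorem, which proves the first claim.

If $|\eta(0)|\le1$, then $\tan(\eta/2)$ increases at unit rate, so $1+\cos\eta\ge c(1+\tau)^{-2}$. This term absorbs the exponentially small error in $z$, and

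$$\Delta\ge c\big(\mathrm{dist}(\bar z,0)^2+(1+\tau)^{-2}\big).$$

Cover $[0,\tau]$ by $N=O(1+\tau)$ consecutive intervals of length $2\pi$, centered at times when $\bar z_1=0$. Let $\delta_k$ be the distance of $\bar z$ from 0 at the $k$-th center. At time $u$ from that center, the distance is at least $c(|u|+\delta_k)$. The interval therefore contributes at most $C/(\delta_k+1/N)$ to the integral.

Since $1,a,a^2$ is a basis of a real cubic field, Perron's theorem [18, Ch. II] gives

$$\mathrm{dist}\big(k(a,a^2),\mathbb Z^2\big)\ge ck^{-1/2}\qquad(k\ge1).$$

The positions of $\bar z$ at the $N$ centers are thus $cN^{-1/2}$-separated in a two-dimensional torus. By comparing areas, the $j$-th smallest $\delta_k$ is at least $c\sqrt{j/N}$ for $j\ge2$. The integral is at most $CN+C\sum_{j\le N}\sqrt{N/j}\le CN$. ∎

**Proof of Proposition 4:** Fix concentric open balls $U_2\subsetneq U_1$ with $\overline U_1\subset U_0$. Divide $V$ by a computable integer so that orbits from $U_2$ stay in $U_1$ for times in $[-3,3]$. Write $\chi$ for a point of the torus of Lemma 2, and consider

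$$\dot w=H(\chi)\Delta(w)S(w),\qquad \dot\chi=-H(\chi)\,\big(S(w)'\nabla\Delta(w)\big)\,V(\chi). \tag{4.2}$$

Every zero of $H\Delta$ is an equilibrium, because $\nabla\Delta=0$ where $\Delta=0$. So if $H\Delta>0$ initially, it stays positive. In that case $w(t)$ is the $S$-orbit of $w(0)$ at time $\tau(t)$, and $\chi(t)$ is the $V$-orbit of $\chi(0)$ at time $s(t)$, where

$$\tau(t)=\int_0^tH\Delta,\qquad s(t)=\log\frac{\Delta(w(0))}{\Delta(w(t))}. \tag{4.3}$$

Define an open set and a compact subset of it by

$$\mathcal A=\{\chi\in U_0,\ \Delta>\tfrac12,\ |\beta-\beta_0|<\tfrac12\},\qquad \mathcal B=\{\chi\in\overline U_1,\ \Delta\ge1,\ |\beta-\beta_0|\le\tfrac14\}.$$

Suppose that $m\in\mathcal H$, and consider a solution that lies in $\mathcal A$ at time 0. If $\tau(t)\to\infty$, then Lemma 3 and (4.3) show that $s(t)$ takes every positive value. By Lemma 2, $H$ then becomes negative, which is impossible. Hence $H\Delta$ is integrable. Having bounded derivative, it tends to zero. Since $H\Delta\ge h_0/2$ on $\mathcal A$, *every solution of (4.2) eventually stays outside $\mathcal A$.*

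Suppose instead that $m\notin\mathcal H$, and start in the open set

$$\chi\in U_2,\qquad |\beta-\beta_0|<1/4,\qquad |\eta|<1. \tag{4.4}$$

Then $\Delta(w(0))\ge1$, so $s\ge-\log8>-3$ and $H\ge h_0$ throughout. Lemma 3 gives $t\le C(1+\tau)$. Whenever $\cos z_1\le0$, we have $\Delta\ge1$ and $|s|<3$, so the solution lies in $\mathcal B$. This happens for half of each $\tau$-period of $z_1$, and $dt\ge d\tau/8$. Thus *the time spent in $\mathcal B$ up to time $t$ is at least $c_2t-C$*, with $c_2>0$ independent of $m$.

By uniform approximation, fix a trigonometric polynomial $G$ with $G\ge-2$ everywhere, $G\le-1$ outside $\mathcal A$, and $G\ge3/c_2$ on $\mathcal B$. In the first case $\int_0^tG\to-\infty$ on every orbit. In the second, $\int_0^tG\ge t-C$ on orbits from (4.4).

It remains to pass from the torus to Euclidean space. Write (4.2) as $\dot\psi_j=\Omega_j(\psi)$, $1\le j\le M$. Let $k_1\ge1$ bound the degrees of the $\Omega_j$ and $G$ for all $m$. For complex variables $\xi_1,\dots,\xi_M$, put $\psi_j=2\arg\xi_j$ and $\Gamma=\prod_j|\xi_j|^{2k_1}$. Then $\Gamma\Omega_j$ and $\Gamma G$ are polynomials in the real and imaginary parts. Define

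$$\dot\xi_j=(1-|\xi_j|^2)\xi_j+\tfrac{\mathrm i}{2}\Gamma\Omega_j\xi_j,\qquad g_0=\Gamma(G+1)-1. \tag{4.5}$$

Let $d_0=2M$, and let any further coordinate $u$ obey $\dot u=-u$. The resulting field satisfies $\xi'P(\xi)\le M-\|\xi\|^2$, so (3.2) holds with $\rho=M+1$.

If some $\xi_j$ vanishes, it does so forever and $g_0=-1$. Otherwise all $|\xi_j|\to1$ exponentially, and $\int_0^\infty|\Gamma-1|$ is finite, locally uniformly in the initial condition. The angles follow (4.2) in the time $t'=\int_0^t\Gamma=t+O(1)$, and

$$\int_0^tg_0=\int_0^{t'}G+O(1).$$

This proves (i). For (ii), take the angles in (4.4), the moduli near 1, and the further coordinates near 0. ∎

## 5. UNDECIDABILITY FOR THE SIGN-SIGN ALGORITHM

**Theorem:** Let $n$ be a sufficiently large power of two. There are a finite list of intervals with rational endpoints and an algorithm that assigns to each $m\in\mathbb N$ a rational transition matrix on this list, satisfying Assumption 1. For the resulting input, every $\mu>0$, and every noise satisfying Assumption 2, the following hold.

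(a) If $m\in\mathcal H$, then (1.2) is stable and $\limsup_kE\|\theta_k\|^p<\infty$ for all $p\ge1$ and all $\theta_0$. Without noise, this limit is at most $C_p\mu^p$.

(b) If $m\notin\mathcal H$, there is a nonempty open cone $\mathcal C$, depending only on the input, from which every solution of (1.2) tends to infinity. For $\theta_0\in\mathcal C$ and every $p\ge1$,

$$\Pr(\|\theta_k\|\to\infty)\ge1-C_p\big(\mu/\|\theta_0\|\big)^p. \tag{5.1}$$

(c) If $m\notin\mathcal H$ and the noise is unbounded above and below, then $\Pr(\|\theta_k\|\to\infty)>0$ for every $\theta_0$.

The constants $C_p$ depend on the input and on the law of $v_0/\mu$. Without noise they do not depend on $\mu$.

**Proof:** Take $P,g_0,\rho$ from Proposition 4, with $d=n/4-1\ge d_0$ and $n>k_0$. Compute an integer Lipschitz constant $L$ for $P$ on the ball of radius $2\rho$. Apply Proposition 3 with

$$g=16(L+1)g_0,\qquad \gamma=L+2.$$

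For the analysis, redefine $P$ and $g$ outside that ball by composing them with the radial projection onto it. Then $P$ is globally $L$-Lipschitz and has a complete flow $\Phi$. Condition (3.2) persists and every orbit enters the ball, so the conclusions of Proposition 4 remain valid. Put $I(\xi)=\int_0^1g(\Phi_s\xi)\,ds$.

*Shadowing.* We use a standard argument, as in [19]. Suppose that

$$\|\xi_{i+1}-\Phi_1\xi_i\|\le\delta e^{-(L+1)i}\qquad(0\le i<j),$$

and put $a=\Phi_{-j}\xi_j$. Carrying the errors backwards gives, for $i\le j$,

$$\|\xi_i-\Phi_ia\|\le\sum_{l\ge i}e^{L(l+1-i)}\delta e^{-(L+1)l}\le C\delta e^{-(L+1)i}.$$

Consequently

$$\|a-\xi_0\|\le C\delta,\qquad \Big|\sum_{i<j}I(\xi_i)-\int_0^jg(\Phi_sa)\,ds\Big|\le C\delta. \tag{5.2}$$

For an infinite sequence, the points $\Phi_{-j}\xi_j$ converge, and their limit satisfies (5.2) for all $j$.

*Proof of (a).* A solution of (1.2) that never reaches the origin eventually stays in $\mathcal K$. Sample it at integer values of $\sigma$. By (3.3), the samples $\xi_i$ satisfy the shadowing hypothesis for some finite $\delta$, and $\log|r_j|=\sum_{i<j}I(\xi_i)+O(1)$. Proposition 4(i) and (5.2) give $r_j\to0$. Thus $\inf_t\|\theta^a(t)\|=0$ for every solution, and Proposition 2 applies.

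*Proof of (b).* Fix $a_0\in\mathcal U$. For a small $\delta>0$, let

$$\mathcal C=\{r>0,\ \|\xi-a_0\|<\delta,\ \|y\|<\delta\}.$$

Put $B=1+\sup|g|$, and use Lemma 1 with $\varepsilon=1/(16B)$.

Define times $k_j$ as follows, starting with $k_0=0$. Let $\theta_{k_j}\in\mathcal K$ have coordinates $(r_j,\xi_j,y_j)$. Follow the averaged solution from this point for one unit of $\sigma$. This takes a time $t_j$ comparable to $r_j$, during which its norm is comparable to $r_j$. Put $k_{j+1}=k_j+\lceil t_j\rceil$, and

$$e_j=CZ_0(k_j+r_j)^\varepsilon r_j^{-1/8}.$$

Provided that $e_j$ is small, Proposition 1 and (3.3) give

$$\begin{aligned}
\|y_{j+1}\|&\le e^{-(L+2)}\|y_j\|+e_j,\\
\|\xi_{j+1}-\Phi_1\xi_j\|&\le C\|y_j\|+e_j,\\
|\log(r_{j+1}/r_j)-I(\xi_j)|&\le C\|y_j\|+e_j.
\end{aligned} \tag{5.3}$$

We prove by induction that, if $r_0$ is large enough,

$$\theta_{k_j}\in\mathcal K,\qquad e_j\le\delta e^{-(L+1)j}. \tag{5.4}$$

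Assume (5.4) for all indices below $j$. The first line of (5.3) gives $\|y_i\|\le C\delta e^{-(L+1)i}$ for $i\le j$. By the second line, (5.2) applies with $C\delta$ in place of $\delta$.

If $\delta$ is small enough, independently of $j$ and of the noise, then $a=\Phi_{-j}\xi_j\in\mathcal U$. It follows that $\|\xi_j\|<\rho$ and $\theta_{k_j}\in\mathcal K$. The third line of (5.3), together with (5.2) and Proposition 4(ii), gives

$$c\,r_0e^{16(L+1)j}\le r_j\le Cr_0e^{Bj},\qquad k_j\le Cr_0e^{Bj}. \tag{5.5}$$

Hence $e_j\le C_3Z_0r_0^{-1/16}e^{-(L+1)j}$. The induction closes, with a factor of two to spare, whenever

$$r_0\ge(2C_3Z_0/\delta)^{16}. \tag{5.6}$$

On this event, Proposition 1 and (5.5) show that $\|\theta_k\|\ge cr_j$ for $k_j\le k\le k_{j+1}$, so $\|\theta_k\|\to\infty$. Since $Z_0$ has all moments, (5.1) follows from Markov's inequality. The same induction with $e_j=0$ proves divergence of (1.2).

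*Proof of (c).* Choose $z$ so large that (2.2) and (2.3), with $k=0$ and $z$ in place of $Z_0$, each hold with positive probability. Choose $\theta_0^*\in\mathcal C$ satisfying (5.6) with $z$ in place of $Z_0$. Condition on an input satisfying (2.3) with this constant. The noiseless run $\theta_k^*$ from $\theta_0^*$ obeys the induction above. Almost surely none of its errors $X_k'\theta_k^*$ vanishes, since $X_k$ has a density and $\theta_k^*$ ranges over a countable set.

By (5.5), for a large $j$, translating $\theta^*_{k_{j+1}}$ by $\theta_0-\theta_0^*$ adds less than $\tfrac12\delta e^{-(L+1)j}$ to the errors in (5.3). With positive probability, the first $k_{j+1}$ noise samples are so large, and have such signs, that the run from $\theta_0$ makes the same updates as the noiseless run. It then arrives at this translated point.

Independently, and with positive probability, all later noise samples satisfy (2.2) with the constant $z$. The proof of Proposition 1 uses only the noise from its starting time onward. The induction therefore continues along the actual run, which diverges. ∎

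**Corollary:** Fix $n$ and the intervals as in the Theorem, a stepsize, and a noise law satisfying Assumption 2. Among inputs satisfying Assumption 1 with rational transition matrices, stability of (1.1) and stability of (1.2) are both undecidable. No algorithm terminates on all the unstable inputs and on none of the stable ones. Stability of (1.2) is recursively enumerable, and hence equivalent to the halting problem.

**Proof:** Both systems are stable in case (a). Both are unstable in case (b), by Fatou's lemma for (1.1). The first two claims follow because the complement of $\mathcal H$ is not recursively enumerable.

By the proof of Proposition 2, (1.2) is stable exactly when every solution from the unit sphere reaches a norm below $1/2$. At rational points, $f$ is computed from volumes of rational polytopes, and the constant in (2.1) is computable. By compactness, stability can therefore be certified by finitely many numerical integrations with rigorous error bounds. Searching for such a certificate enumerates the stable inputs. ∎

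**Remark:** For every input in the Corollary, the averaged LMS and signed error equations are stable, since $X_0$ has a density. The averaged signed regressor equation is decided by the Routh-Hurwitz test on a rational matrix. Among the four averaged equations, undecidability occurs only when both signs are taken.

## 6. CONCLUSION

The classification of inputs sought in [1] cannot take the form of a computable necessary and sufficient condition. This is already true at one filter length, for bounded Markov modulated inputs whose averaged update is Lipschitz away from the origin. It remains true when one is promised that the algorithm either has bounded moments of all orders or diverges with positive probability. The reason is Proposition 3: a scalar input can make the averaged equation follow an arbitrary inward-pointing polynomial flow.

The filter length obtained is very large, and we have not estimated it. The proof uses uniform emissions, through the exact formula (3.4) and the exact cancellation (3.10). It leaves open the cases of short filters, Gaussian emissions and periodic inputs.
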